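# The Worst-Case Price of Data Enhancing Is a Brier Score

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much a binary classifier can gain from choosing which fixes of an imperfect cleaning tool to apply to poisoned training data. We assume that the tool lists candidate versions of each tuple with confidences, that the true version is listed, and that no clean data is available. We show that (a) for every training algorithm, some randomized choice of fixes has an expected error on the true relation that exceeds the error of training on that relation by at most the *Brier score* of the confidences; and (b) the per-tuple guarantees that any learning method can offer in the worst case are exactly those that dominate a Brier score. For error minimizers over a class of finite VC dimension, we give an algorithm that comes within $O(m/R)$ of the score, plus a sampling term, using $R$ trainings and lists of at most $m$ versions. For methods that only train on repairs and return a trained model, a gap of $\Omega(1/R)$ is unavoidable. With a single training, the exact price is an $\ell_1$ distance, whereas the Brier score is a squared $\ell_2$ distance.

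## 1 INTRODUCTION

A cleaning tool run on poisoned data proposes some fixes that undo the attack and others that damage correct tuples. The framework DE4ML [1] therefore applies only some of the proposals, and retrains the downstream model to decide which. Its authors call this *data enhancing* and formulate the choice as a problem DEAAT. They prove that DEAAT is NP-hard and give a heuristic DET. In their experiments it beats applying no fix by 6.7% and applying all fixes by 8.9%. They leave open what such a choice can guarantee.

**Example 1:** In the loan data of Table 1, the tool suspects that an attacker has changed the education of two applicants.

| tid | education | risk | proposed fix |
|---|---|---|---|
| 1 | Ph.D | high | education := bachelor |
| 2 | Ph.D | high | education := bachelor |
| 3 | Ph.D | low | none |
| 4 | bachelor | low | none |

**Table 1: A relation with two doubtful fixes**

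Suppose that the fixes are both right or both wrong. In either case the best classifier has accuracy $3/4$ on the true relation, while a model trained under the wrong guess has accuracy $1/4$.

The accuracies of any classifier in the two cases add up to 1. Hence every method loses at least $1/4$ in one case, and a fair coin between the two repairs loses exactly $1/4$ in both. This is also the Brier score of a tool that is 50% sure: two of the four tuples each contribute $(1/2)^2+(1/2)^2$. □

The example raises three questions.

*(1) Accuracy vs. robustness.* An enhancer does not know whether the flagged tuples were attacked. Can it do well in both cases?

*(2) Selective vs. full cleaning.* By how much can a choice of fixes beat the better of fixing nothing and fixing everything?

*(3) Enhancing vs. cleaning.* What is gained by consulting the downstream model, and how many trainings does that take?

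**Contributions & Organization.** We answer these in the worst case, for methods that have no clean data and tools that list the true version of each tuple.

*(1) The exact limit (Section 2).* A randomized choice of fixes attains the Brier score for every training algorithm, and no method has a better per-tuple guarantee. With one fix per flagged tuple, the price $\alpha$ of a false alarm and the price $\beta$ of a real attack obey the tight tradeoff $\sqrt\alpha+\sqrt\beta\ge\sqrt2$.

*(2) The gain from selection (Section 2).* Suppose that each flagged tuple has one fix. Let the right and wrong fixes make up known fractions $\lambda$ and $\varphi$ of the relation, with $\lambda+\varphi\le1/2$. Deterministic methods must lose $2\min(\lambda,\varphi)$ in accuracy, which one of the two baselines already achieves. The optimal loss is $2\lambda\varphi/(\lambda+\varphi)$.

*(3) An algorithm (Section 3).* For error minimizers, $R$ trainings come within $O(m/R)$ of the Brier score, plus a sampling term. The algorithm needs neither validation data nor datamodels.

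*(4) The cost of retraining (Section 4).* We characterize the guarantees of cleaning without consulting the model. For two versions per tuple, we show that the rate $1/R$ is optimal among methods that only train on repairs and return a trained model.

Section 5 reviews earlier work and Section 6 concludes. Full proofs are in the appendices. The paper contains no experiments.

## 2 PROBLEM AND LIMITS

We first model the choice of fixes (Section 2.1), and then give matching bounds (Section 2.2).

### 2.1 Repairs and Regret

*Classifiers.* A tuple $z=(x,y)$ has attributes $x$ and a label $y\in\{0,1\}$. A classifier $h$ predicts 1 with probability $h(x)$, and its loss is $\ell(h,z)=|h(x)-y|$. Let $\mathrm{err}(h,\mathcal D)$ be its average loss on a relation $\mathcal D$. For a class $\mathcal H$ of deterministic classifiers, its *regret* is
$$\mathrm{reg}(h,\mathcal D)=\mathrm{err}(h,\mathcal D)-\min_{c\in\mathcal H}\mathrm{err}(c,\mathcal D).$$

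A training algorithm $\mathcal M$ maps relations to classifiers. It is a *$\gamma$-minimizer* for $\mathcal H$ if $\mathcal M(\mathcal D)\in\mathcal H$ and $\mathrm{reg}(\mathcal M(\mathcal D),\mathcal D)\le\gamma$ always hold. It is a *minimizer* if $\gamma=0$.

*Instances.* An instance has $n$ tuples. Tuple $i$ has a list of distinct versions $z_{i,1},\dots,z_{i,m_i}$, of which the first is the observed one. It is *trusted* if $m_i=1$ and *flagged* otherwise. If the tool proposes fixes for $k$ cells of a tuple, its list consists of the $2^k$ ways to apply some of them. We write $f$ for the number of flagged tuples and $\rho=f/n$.

A *selection* $s$ picks a version $s_i$ of each tuple and yields a *repair* $\mathcal D_s$. The value perturbations of DEAAT are selections. The unpoisoned relation is $\mathcal D_t$ for an unknown selection $t$, the *truth*. It may be chosen adversarially, but without seeing the coins of the method.

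*Confidences.* Let $\Delta_m$ be the probability simplex in $\mathbb R^m$, with vertices $e_1,\dots,e_m$. Tuple $i$ carries a confidence vector $\tau_i\in\Delta_{m_i}$, which need not be calibrated. It may come from the tool [19] or from the user. The *Brier score* [4] of the confidences is
$$B(t)=\frac1n\sum_{i=1}^n\|e_{t_i}-\tau_i\|^2, \tag{1}$$
where $\|\cdot\|$ is the Euclidean norm. Trusted tuples contribute 0.

*Methods.* We distinguish three kinds of possibly randomized methods.

- An *arbitrary* method sees the instance, the confidences, $\mathcal H$ and $\mathcal M$, and outputs any classifier.
- A *selective* method has the same input and outputs $\mathcal M(\mathcal D_s)$ for some $s$.
- An *$R$-training* method sees neither $\mathcal H$ nor $\mathcal M$. It adaptively submits at most $R$ repairs, receives the trained classifiers, and outputs one of them.

None of them sees $t$ or clean prediction data. This is also the situation of DET, although the formal statement of DEAAT lists prediction data among its inputs.

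*Prices.* A *price list* $\pi\in\mathbb R^m$ charges $\pi_j$ for each flagged tuple whose true version is the $j$-th. A method *attains* $\pi$ if its output $h$ satisfies
$$\mathbb E\,\mathrm{reg}(h,\mathcal D_t)\le\frac1n\sum_{i\text{ flagged}}\pi_{t_i}$$
for all classes $\mathcal H$, minimizers $\mathcal M$, truths $t$, and instances whose flagged tuples have $m$ versions.

The standard guarantee for a minimizer is
$$\mathrm{reg}(\mathcal M(\mathcal D_s),\mathcal D_t)\le\frac2n\,|\{i:s_i\ne t_i\}|. \tag{2}$$
It holds because replacing one tuple changes the difference between two errors by at most $2/n$.

### 2.2 Matching Bounds

The upper bound makes no assumption about training.

**Theorem 1:** *For every training algorithm $\mathcal M$, instance and choice of confidences, there is a distribution on selections $s$ such that, for all truths $t$ simultaneously,*
$$\mathbb E\,\mathrm{err}(\mathcal M(\mathcal D_s),\mathcal D_t)\le\mathbb E\,\mathrm{err}(\mathcal M(\mathcal D_t),\mathcal D_t)+B(t).\qquad\square$$

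**Proof sketch:** By the minimax theorem we may assume that $t$ is drawn from a known distribution. Draw $s$ independently from the same one. The benchmark then has the same mean as the training error of $\mathcal M(\mathcal D_s)$. A tuple with $s_i\ne t_i$ now costs 1, rather than 2 as in (2). The probability of this event is at most the expected Brier term of the tuple. □

Changing the model, adding tuples or building ensembles cannot improve on this.

**Theorem 2:** *(a) Let $p\in\Delta_m$ and $\rho\in(0,1/2]$ be rational. There are an instance with flagged fraction $\rho$ and a class $\mathcal H$ such that every classifier has regret at least $\rho(1-\|p\|^2)$ under some truth that gives version $j$ to exactly a fraction $p_j$ of the flagged tuples, for each $j$.*

*(b) An arbitrary method can attain a price list $\pi$ if and only if there is $\tau\in\Delta_m$ with $\pi_j\ge\|e_j-\tau\|^2$ for all $j$. In that case a selective method attains it.* □

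**Proof sketch:** We surround each version with just enough trusted tuples of the opposite label to make both predictions equally bad on average. This gives (a). Hence an attainable $\pi$ satisfies $p\cdot\pi+\|p\|^2\ge1$ on the simplex, and the minimizer of the left side is the required $\tau$. □

The hard instance has a single categorical attribute, and the attacker never touches a label. Its class consists of the linear classifiers on the one-hot encoding of that attribute.

**Accuracy vs. robustness.** Let $m=2$, and let $\theta$ be the confidence in the fix. A false alarm costs $\alpha=2\theta^2$ and a real attack costs $\beta=2(1-\theta)^2$. By Theorem 2, nonnegative prices $(\alpha,\beta)$ are attainable exactly when
$$\sqrt\alpha+\sqrt\beta\ge\sqrt2 .$$

No tradeoff appears for training-time attacks in [1], because accuracy and robustness are measured there by the same formula on the same poisoned input. The tradeoff arises once one method must serve both attacked and unattacked inputs.

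**Selective vs. full cleaning.** We can now compare selection with the two baselines.

**Corollary 3:** *Let $m=2$, and let $\lambda,\varphi>0$ be rational with $\lambda+\varphi\le1/2$. Suppose that exactly $\lambda n$ fixes are right and $\varphi n$ are wrong, and that $\lambda$ and $\varphi$ are known. Given a minimizer, the least worst-case expected regret is*
$$\frac{2\lambda\varphi}{\lambda+\varphi},$$
*and a selective method attains it. For methods that use no coins and output a deterministic classifier, it is $2\min(\lambda,\varphi)$.* □

By (2), fixing nothing loses at most $2\lambda$ and fixing everything loses at most $2\varphi$. Thus no deterministic rule beats the better baseline in the worst case, and no rule beats it by more than a factor of two. For $\lambda=\varphi=0.1$, the optimal losses are 20 points of accuracy for deterministic methods and 10 points for randomized ones.

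## 3 SELECTING FIXES

This section gives an efficient version of Theorem 1, denoted by BRep. Some assumption on $\mathcal M$ is needed: if $\mathcal M$ returned a useful model only on $\mathcal D_t$, one would have to guess $t$. We assume that $\mathcal M$ is a $\gamma$-minimizer.

**Approach.** Let $L(h)$ be the vector of losses $\ell(h,z_{i,j})$ on all versions. BRep maintains a distribution on the models trained so far, with mean loss vector $u$. It samples the next version of tuple $i$ from
$$q_i(u)=\text{the Euclidean projection of }u_i+2\tau_i\text{ onto }\Delta_{m_i}. \tag{3}$$

A version is therefore favored when the tool believes in it, and also when past models got it *wrong*. DET treats a high loss on the observed version as a reason to replace it. Here it is a reason to keep it.

**Algorithm.** BRep is shown in Figure 1. It is an $R$-training method.

```
Input:  An instance, confidences τ, a training algorithm M, a budget R.
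Output: A selection and the model trained on its repair.
1. s^0 := (1,...,1);  h_0 := M(D_{s^0});  μ_1 := point mass on 0;
2. for r := 1 to R-1 do
3.    u^r := mean of L(h_k) over k ~ μ_r;
4.    draw s^r_i from q_i(u^r), independently for all i;
5.    h_r := M(D_{s^r});  η_r := 4/(r+3);
6.    μ_{r+1} := (1-η_r) μ_r + η_r (point mass on r);
7. draw r in {1,...,R} with probability proportional to r+3;
8. draw k from μ_r;  return (s^k, h_k);
```
**Figure 1: Algorithm BRep**

**Example 2:** For two versions with confidence $1/2$ each, the fix is applied with probability $(1+u_{i,2}-u_{i,1})/2$. In Example 1, the first model is right on the observed versions of tuples 1 and 2 and wrong on their fixed versions. The next round thus applies both fixes. At the even mixture of the two models, each fix has probability $1/2$ and all classifiers tie in expectation. □

**Analyses.** Below, $C$ is the absolute constant of the VC inequality stated in Appendix C.

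**Theorem 4:** *Let $\mathcal M$ be a $\gamma$-minimizer for a class of VC dimension $d\ge1$, and let all lists have at most $m\ge2$ versions. For every truth $t$, the output $h$ of BRep satisfies*
$$\mathbb E\,\mathrm{reg}(h,\mathcal D_t)\le B(t)+\frac{8\rho m}{R}+4\gamma+\frac{2C\sqrt{df}}{n}.\qquad\square$$

**Proof sketch:** The weights (3) form the gradient of a smooth convex function of $u$, and BRep runs the Frank–Wolfe method on that function. The optimality condition of the projection shows that the regret exceeds $B(t)$ by at most the Frank–Wolfe gap, for all $t$ at once. □

*Remark.* Appendix C also proves two extensions.

1. *Missed attacks.* If the true version of a tuple is not listed, the bound holds with the Brier term of that tuple replaced by 2.
2. *Test error.* Suppose that the unpoisoned relation is an i.i.d. sample, which the attacker and the tool may inspect. The expected excess test error over $\mathcal H$ is at most the expectation of the bound plus $2C\sqrt{d/n}$.

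## 4 THE COST OF RETRAINING

A method with one training cleans the data without consulting the model. Its guarantees can also be characterized.

**Theorem 5:** *A 1-training method can attain a price list $\pi$ if and only if there is $\tau\in\Delta_m$ with $\pi_j\ge\|e_j-\tau\|_1=2(1-\tau_j)$ for all $j$. The condition is necessary already for classes of two classifiers.* □

**Proof sketch:** Sampling from $\tau$ attains these prices by (2). For the converse, we draw the truth at random. The class contains one classifier that fits the true versions and one that fits all the others. Trusted tuples tilt the comparison so that the second wins on almost every blind selection. □

Suppose that the true versions have frequencies $p$. The best average price is then $2(1-\max_jp_j)$ for blind cleaning and $1-\|p\|^2$ for enhancing. The ratio is at most 2, with equality for uniform $p$. Blind cleaning does best by taking the likeliest version, whereas enhancing does best by using the full vector $\tau=p$.

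The gap between the two closes no faster than $1/R$.

**Theorem 6:** *For every $R\ge1$, $\delta>0$ and $R$-training method, there are an instance with $m=2$ and uniform confidences, a minimizer for a class of $R+1$ classifiers, and a truth $t$ such that*
$$\mathbb E\,\mathrm{reg}(h,\mathcal D_t)\ge B(t)+\frac1{2(R+1)}-\delta .$$
*This holds for arbitrarily large $n$.* □

**Proof sketch:** We hide $R+1$ random classifiers, any two of which disagree on slightly more than half of the flagged tuples. Those not yet seen are exchangeable, so a selection cannot favor one of them. Small penalties on trusted tuples force them to appear in order. The last one, which fits the truth, is never reached. □

For $m=2$, $\gamma=0$ and large $n$, Theorems 4 and 6 determine the gap to the Brier score up to a constant factor.

## 5 RELATED WORK

**Data cleaning for ML.** The problem of selecting fixes that we study is due to [1]. BoostClean [13] selects cleaning operations with the help of clean test data. CPClean [11] asks a human for true values until predictions become certain. CleanML [14] measures the effect of cleaning empirically. Learning from lists of candidate labels is studied in, *e.g.,* [6], where consistency requires conditions on the ambiguity.

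**Learning from poisoned data.** When a fraction $\lambda$ of the data is corrupted, error minimization has error about $2\lambda$, which is optimal for deterministic classifiers [5]. That randomization helps was first shown in [7] for malicious noise. Blanc [2] proved that the optimal error is $3\lambda/2$ in general, and $\lambda$ when the attribute distribution is known. Klivans et al. [12] achieved the latter efficiently, given a minimizer. These results assume that a classifier in $\mathcal H$ labels the clean data perfectly, and the optimal errors require classifiers outside the convex hull of $\mathcal H$ [2].

**Minimax regret.** For a single choice between two actions, Manski [15] showed that the minimax-regret rule randomizes. Example 1 is a calculation of that kind. Mastin et al. [17] compute optimal randomized solutions to minimax-regret problems with linear costs, and bound what randomization gains.

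**Borrowed ideas.** Exchanging the truth with an independent copy is the standard step in analyses of posterior sampling [20]. The error $1-\|p\|^2$ of probability matching is classical [8], as is its duality with the Brier score [9]. The map (3) is sparsemax [16]. Combining a minimax argument with Frank–Wolfe steps [10] that call a minimizer follows [2]. Theorem 6 combines an extremal code for the Plotkin bound [18] with the technique of revealing hidden vectors one at a time [21].

Our results go beyond this work in four ways.

1. They give the exact limit for DEAAT without clean data, for which [1] has a hardness result and a heuristic.
2. They improve the standard guarantee (2) by up to a factor of two, with a single model trained on a repair. Theorem 1 holds for every training algorithm.
3. They do not require a perfect classifier, and this changes the answer. For rational $\lambda<1/8$, Theorem 2(a) with $\rho=1/2$ and $p=(1-2\lambda,2\lambda)$ forces regret $2\lambda(1-2\lambda)>3\lambda/2$. So the bound of [2] does not extend to excess error, even with the help of lists.
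4. They separate enhancing from cleaning exactly, and settle the order of the number of trainings for two versions.

## 6 CONCLUSION

When the tool lists the true tuples and no clean data is available, the Brier score is the exact worst-case price of choosing among its fixes. Blind cleaning pays an $\ell_1$ distance instead. For minimizers and two versions per tuple, the gap to the Brier score shrinks at rate $1/R$ in the number of trainings, up to a sampling term.

We have not determined the optimal dependence on $m$, or the optimum with known counts when more than half of the tuples are flagged. Theorem 1 covers learners such as logistic regression, but Theorem 4 does so only to the extent that they minimize classification error. The second problem of [1], inserting tuples against attacks at prediction time, is not treated here.

## A PROOF OF THEOREM 1

Let $a_i(s,j)\in[0,1]$ be the loss of $\mathcal M(\mathcal D_s)$ on $z_{i,j}$, averaged over any coins of $\mathcal M$. Put $A(s,t)=\frac1n\sum_i a_i(s,t_i)$.

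Consider the finite zero-sum game in which the enhancer picks $s$, the adversary picks $t$, and the enhancer pays $A(s,t)-A(t,t)-B(t)$. We must show that its value is at most 0. By the minimax theorem, it suffices to answer each distribution $\nu$ of $t$ with expected payment at most 0.

Draw $s$ from $\nu$, independently of $t$, and let $p_i$ be the law of $t_i$. Since $\mathbb E A(t,t)=\mathbb E A(s,s)$,
$$\mathbb E[A(s,t)-A(t,t)]=\frac1n\sum_i\mathbb E[a_i(s,t_i)-a_i(s,s_i)].$$
The $i$-th difference is 0 if $s_i=t_i$ and at most 1 otherwise. Its mean is thus at most $\Pr[s_i\ne t_i]=1-\|p_i\|^2$. On the other hand,
$$\mathbb E\|e_{t_i}-\tau_i\|^2=1-\|p_i\|^2+\|p_i-\tau_i\|^2\ge1-\|p_i\|^2 .$$
Averaging over $i$ completes the proof. □

## B PROOFS OF THEOREM 2 AND COROLLARY 3

**Theorem 2(a).** Write $p_j=a_j/N$ with integers $a_j$ and $N$.

*(1) Instance.* There are $N$ groups. Group $g$ has its own attribute values $x_{g,1},\dots,x_{g,m}$ and contains

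- $N$ flagged tuples, each with the list $(x_{g,1},1),\dots,(x_{g,m},1)$; and
- $a_j$ trusted tuples $(x_{g,j},0)$ for each $j$.

This gives $N^2$ flagged and $N^2$ trusted tuples. To reach $\rho<1/2$, replicate all tuples equally and add trusted tuples of label 0 at a fresh value. Replication scales all the counts below, and the fresh value contributes nonnegative regret. Let $\mathcal H$ consist of all Boolean functions of the attribute.

*(2) Truth.* Let $(J_1,\dots,J_N)$ be a uniformly random sequence in which each $j$ occurs exactly $a_j$ times. All flagged tuples of group $g$ have true version $J_g$. Every such truth has frequencies $p$, and $\Pr[J_g=j]=p_j$.

*(3) Regret.* The regret of a classifier $h$ is a sum over attribute values. Fix $x=x_{g,j}$.

If $J_g=j$, the true relation has $N$ positive and $a_j\le N$ negative tuples at $x$. So $h$ makes $(1-h(x))(N-a_j)$ excess errors there. Otherwise there are only $a_j$ negative tuples at $x$, and $h$ makes $h(x)a_j$ excess errors. The mean is
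$$p_j(1-h(x))(N-a_j)+(1-p_j)h(x)a_j=Np_j(1-p_j).$$

Summing over $g$ and $j$ gives $N^2(1-\|p\|^2)=f(1-\|p\|^2)$. Hence the mean regret is at least $\rho(1-\|p\|^2)$, and some truth reaches the mean. □

**Theorem 2(b).** Sufficiency is Theorem 1 with $\tau_i=\tau$ for all flagged $i$, because a minimizer has zero regret on its own input.

For necessity, suppose that a method attains $\pi$, and run it on the instance of (a). Its input does not depend on the truth. Averaging its output over its coins gives a single classifier with the same expected regret under every truth. So $\rho\,p\cdot\pi\ge\rho(1-\|p\|^2)$ for all rational $p$. By continuity,
$$Q(p):=p\cdot\pi+\|p\|^2\ge1\quad\text{on }\Delta_m .$$

Let $\tau$ minimize $Q$ on $\Delta_m$. The derivative of $Q$ toward $e_j$ is nonnegative, that is, $(\pi+2\tau)\cdot(e_j-\tau)\ge0$. Therefore
$$\pi_j+2\tau_j\ge Q(\tau)+\|\tau\|^2\ge1+\|\tau\|^2,$$
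which says that $\pi_j\ge\|e_j-\tau\|^2$. □

**Corollary 3.** Put $\rho=\lambda+\varphi$ and $p=(\varphi,\lambda)/\rho$. With $\tau_i=p$ for the flagged tuples, every admissible truth has
$$B(t)=\rho(1-\|p\|^2)=\frac{2\lambda\varphi}{\lambda+\varphi}.$$
Theorems 1 and 2(a) give the first claim.

For deterministic methods, the upper bound is (2), applied to the better baseline. For the lower bound, choose $n$ such that $f/2$ and $k=\lambda n$ are integers. Place all flagged tuples at one value $x$, half with each observed label, and let each fix flip the label. Place the trusted tuples at another value with label 0, and let $\mathcal H$ consist of all Boolean functions.

Suppose that the method predicts $b$ at $x$.

- If $k\le f/2$, let the truth flip $k$ tuples of label $b$. The prediction then makes $2k=2\lambda n$ excess errors.
- If $k>f/2$, let it flip all tuples of label $b$ and $k-f/2$ of the others. The prediction then makes $2(f-k)=2\varphi n$ excess errors.

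In both cases the regret is at least $2\min(\lambda,\varphi)$. □

## C PROOF OF THEOREM 4

We use the VC inequality in the following form. If $\mathcal H$ has VC dimension $d\ge1$ and $Z_1,\dots,Z_k$ are independent random tuples, then
$$\mathbb E\sup_{c\in\mathcal H}\Big|\sum_{i=1}^k\big(\ell(c,Z_i)-\mathbb E\,\ell(c,Z_i)\big)\Big|\le C\sqrt{dk} \tag{4}$$
for an absolute constant $C$. It follows from symmetrization and chaining [3, Chapters 11 and 13], and does not need identical distributions.

Let $K$ be the convex hull of the loss vectors $L(c)$ for $c\in\mathcal H$. Write $\langle q,u\rangle=\frac1n\sum_i q_i\cdot u_i$, and define
$$G(u)=\max_{c\in\mathcal H}\langle q(u),u-L(c)\rangle .$$

**Lemma 7:** *If a mixture $h$ of classifiers in $\mathcal H$ has loss vector $u$, then $\mathrm{reg}(h,\mathcal D_t)\le B(t)+G(u)$ for every truth $t$.*

**Proof:** Fix $c\in\mathcal H$ and a tuple $i$. Abbreviate $v=u_i$, $b=L(c)_i$, $q=q_i(u)$, $\tau=\tau_i$ and $j=t_i$.

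Since $q$ is the projection of $v+2\tau$, we have $(v+2\tau-q)\cdot(e_j-q)\le0$. Rearranging,
$$v_j-q\cdot v-q_j\le-2\tau_j+2\tau\cdot q-\|q\|^2\le-2\tau_j+\|\tau\|^2 .$$
Moreover $q\cdot b-b_j=\sum_{k\ne j}q_k(b_k-b_j)\le1-q_j$. Adding the two inequalities gives
$$(v_j-b_j)-q\cdot(v-b)\le1-2\tau_j+\|\tau\|^2=\|e_j-\tau\|^2 . \tag{5}$$
Average over $i$, and take $c$ to be the best classifier on $\mathcal D_t$. □

It remains to bound $G$ along the run.

*(1) Potential.* Define
$$\Phi(u)=\frac1n\sum_i\max_{q\in\Delta_{m_i}}\Big(q\cdot(u_i+2\tau_i)-\tfrac12\|q\|^2\Big).$$
The $i$-th maximum is convex in $u_i$. Its unique maximizer is $q_i(u)$, which is therefore its gradient. This gradient is 1-Lipschitz because projections are, and it is constant for trusted tuples. So for $u,u'\in K$ and $\eta\in[0,1]$,
$$\Phi(u+\eta(u'-u))\le\Phi(u)+\eta\langle q(u),u'-u\rangle+\tfrac12\eta^2\rho m . \tag{6}$$
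Convexity also gives $\Phi(u)-\min_K\Phi\le G(u)$.

*(2) One training.* For the analysis only, run the loop also for $r=R$. Write
$$q^r=q(u^r),\qquad G_r=G(u^r),\qquad \sigma_r=\Phi(u^r)-\min_K\Phi\in[0,G_r].$$
Let $c_r$ minimize $\langle q^r,L(c)\rangle$ over $\mathcal H$, and let $\xi_r=\langle q^r,L(h_r)-L(c_r)\rangle$.

Condition on the earlier rounds. For fixed $c$, the mean of $\mathrm{err}(c,\mathcal D_{s^r})$ is $\langle q^r,L(c)\rangle$. Split $\xi_r$ as
$$\big[\langle q^r,L(h_r)\rangle-\mathrm{err}(h_r,\mathcal D_{s^r})\big]+\big[\mathrm{err}(h_r,\mathcal D_{s^r})-\mathrm{err}(c_r,\mathcal D_{s^r})\big]+\big[\mathrm{err}(c_r,\mathcal D_{s^r})-\langle q^r,L(c_r)\rangle\big].$$
Only the $f$ flagged tuples are random, so by (4) the first term has mean at most $C\sqrt{df}/n$. The second is at most $\gamma$, and the third has mean 0. Hence $\mathbb E\,\xi_r\le\gamma+C\sqrt{df}/n$.

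*(3) Summation.* We have $\langle q^r,L(h_r)-u^r\rangle=\xi_r-G_r$. By (6),
$$\sigma_{r+1}\le\sigma_r-\eta_r(G_r-\xi_r)+\tfrac12\eta_r^2\rho m .$$
Multiply by $(r+3)^2$, and use $(r+3)^2\sigma_r\le(r+2)^2\sigma_r+2(r+3)G_r$. This yields
$$(r+3)^2\sigma_{r+1}-(r+2)^2\sigma_r\le-2(r+3)G_r+4(r+3)\xi_r+8\rho m .$$

Sum over $r=1,\dots,R$. Let $\bar G$ and $\bar\xi$ be the averages of $G_r$ and $\xi_r$ with weights proportional to $r+3$. As $\sum_r(r+3)=R(R+7)/2$,
$$\bar G\le2\bar\xi+\frac{9\sigma_1+8\rho mR}{R(R+7)} .$$

The model $h_0$ is $\gamma$-optimal on $\mathcal D_{s^0}$, and the weights $q^1$ differ from $s^0$ only on flagged tuples. So $\sigma_1\le G_1\le\gamma+2\rho\le\gamma+\rho m$, and the last fraction is at most $9\gamma/8+8\rho m/R$. Therefore
$$\mathbb E\,\bar G\le\frac{8\rho m}{R}+4\gamma+\frac{2C\sqrt{df}}n .$$
By Lemma 7, the mixture sampled in lines 7–8 has regret at most $B(t)+\bar G$. This proves the theorem. □

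*The extensions.* If the true version of tuple $i$ is unlisted, the left side of (5), with the losses on that version in place of $v_j$ and $b_j$, is at most 2. Nothing else changes.

If the unpoisoned relation is an i.i.d. sample, (4) bounds the expected uniform deviation between errors on it and test errors by $C\sqrt{d/n}$. The output lies in $\mathcal H$, so passing from regret to excess test error costs at most twice that amount. □

## D PROOF OF THEOREM 5

*Sufficiency.* Draw $s_i$ from $\tau$ for each flagged tuple. By (2), tuple $i$ costs at most $2\Pr[s_i\ne t_i]=2(1-\tau_{t_i})$.

*Necessity.* Fix $p\in\Delta_m$ and $\delta>0$. Let $p^*=\max_jp_j$ and $k=\lceil2(p^*+\delta)f\rceil$.

*(1) Instance.* Flagged tuple $i\le f$ has the list $(x_{i,1},1),\dots,(x_{i,m},1)$. There are also $f$ trusted tuples $(a,1)$ and $k$ trusted tuples $(b,1)$. All these attribute values are distinct.

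*(2) Truth and class.* Draw the true versions independently from $p$. Let $c$ equal 1 exactly on $a$ and on the values $x_{i,t_i}$, and let $\mathcal H=\{c,1-c\}$. The instance does not depend on $t$. Hence the only selection $s$ of the method is independent of $t$.

*(3) Training.* Let $S$ be the number of flagged tuples with $s_i=t_i$. On $\mathcal D_s$, classifier $c$ makes $f-S+k$ errors and $1-c$ makes $S+f$. So every minimizer returns $1-c$ when $2S<k$.

Given $s$, the count $S$ is a sum of independent indicators with total mean at most $p^*f$. By Hoeffding's inequality, $2S<k$ holds with probability at least $1-e^{-2\delta^2f}$.

*(4) Regret.* On $\mathcal D_t$, the two classifiers make $k$ and $2f$ errors, respectively. Regret within $\mathcal H$ is nonnegative. Averaging the guarantee for $\pi$ over $t$ therefore gives
$$f\,p\cdot\pi\ge(1-e^{-2\delta^2f})\max(0,\,2f-k).$$
Letting $f\to\infty$ and then $\delta\to0$ yields $p\cdot\pi+2\max_jp_j\ge2$.

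Thus $\min_p\max_\tau p\cdot(\pi+2\tau)\ge2$, where $p$ and $\tau$ range over $\Delta_m$. By the minimax theorem, a single $\tau$ satisfies $\pi_j+2\tau_j\ge2$ for all $j$. □

## E PROOF OF THEOREM 6

Let $N=R+1$, and fix $\varepsilon>0$ and a large $f$. We may assume that the method trains exactly $R$ times.

*(1) Instance.* Flagged tuple $i\le f$ has the list $(x_i,0),(x_i,1)$. For each $k\le R$ there are $\lceil\varepsilon f\rceil$ trusted tuples $(a_k,1)$. All attribute values are distinct. With uniform confidences, $B(t)=f/(2n)\le1/2$ for every $t$.

*(2) Class.* Let $\mathcal H=\{c_1,\dots,c_N\}$. Independently for each $i$, draw $(c_1(x_i),\dots,c_N(x_i))$ uniformly from the binary vectors with $\lfloor N/2\rfloor$ ones. These coordinates are exchangeable, and any two differ with probability
$$\kappa=\frac{2\lfloor N/2\rfloor\lceil N/2\rceil}{N(N-1)}\ge\frac12+\frac1{2N}.$$

Set $c_j(a_k)=1$ if and only if $j\le k$. Then $c_j$ errs on exactly $(j-1)\lceil\varepsilon f\rceil$ trusted tuples. Let $\mathcal M$ return the minimizer of least index. The truth gives $x_i$ the label $c_N(x_i)$.

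*(3) The classifiers appear in order.* Fix the coins of the method. Consider a *truncated run*, in which the $r$-th training returns the best of $c_1,\dots,c_r$, with ties broken by least index. In this run the $r$-th selection $s$ is a function of $c_1,\dots,c_{r-1}$.

Fix $j>r$ and condition on $c_1,\dots,c_{r-1}$. The differences
$$\ell(c_r,z_{i,s_i})-\ell(c_j,z_{i,s_i}),\qquad i\le f,$$
are independent and lie in $[-1,1]$. They have mean 0 by exchangeability. By Hoeffding's inequality, their sum reaches $\varepsilon f$ with probability at most $e^{-\varepsilon^2f/2}$.

Classifier $c_j$ makes at least $\varepsilon f$ more errors than $c_r$ on the trusted tuples. So, except with probability $N^2e^{-\varepsilon^2f/2}$, the following holds for all $r\le R$ and $j>r$: classifier $c_j$ is strictly worse than $c_r$ on the $r$-th repair. On this event, induction on $r$ shows that the real run equals the truncated run. Its output is then one of $c_1,\dots,c_R$.

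*(4) Regret.* By Hoeffding's inequality again, except with probability $Ne^{-2\varepsilon^2f}$, each of $c_1,\dots,c_R$ disagrees with $c_N$ on at least $(\kappa-\varepsilon)f$ of the values $x_i$. Classifier $c_N$ makes only $R\lceil\varepsilon f\rceil$ errors on $\mathcal D_t$. When both events hold, the output has regret at least
$$\frac{(\kappa-\varepsilon)f-R\lceil\varepsilon f\rceil}{f+R\lceil\varepsilon f\rceil}.$$
Otherwise its regret is still nonnegative.

For small $\varepsilon$ and all sufficiently large $f$, the mean regret over the class and the coins is therefore at least $\kappa-\delta$. Some realization of the class achieves this mean. Since $\kappa\ge B(t)+1/(2(R+1))$, the theorem follows. □
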